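# The Cost of Positive Definiteness for Spectral Truncation Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral truncation product kernel multiplies $p=2q$ Toeplitz matrices of size $n$. It is made positive definite by adding $\beta_n$ times a separable kernel, and it was left open how far the sufficient value $\beta_n=n^p$ can be lowered. For Gaussian base kernels and $n\ge2$, we show that $\beta_n\ge n^p/(25p^2)$ is necessary. We then allow an arbitrary positive definite correction and determine its least size. This size is bounded in $n$, but for large $n$ it is $p^pe^{O(p)}$. When the Gaussians act on separate channels, we find its exact asymptotics, and we prove a lower bound of order $p!/\pi^p$ for every convergent sequence of Fourier truncations on a torus. If a fixed uniform error $0<\varepsilon\le1/10$ is allowed, the least correction, in the worst case over normalized complex base kernels, is $\exp(p^{1/2+o(1)})$ uniformly in $n\ge2$.

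**Keywords:** kernel methods, spectral truncation, indefinite kernel, Toeplitz matrix, Fejér kernel

## 1 Introduction

Positive definiteness gives a kernel method its feature space, its convex training problem and its generalization bounds. For function-valued outputs, one also wants the kernel to couple different points of the function domain at a moderate computational cost. Hashimoto et al. (2026) obtained such couplings by replacing pointwise products of functions with products of $n\times n$ Toeplitz matrices. Their kernels are separable for $n=1$ and tend to commutative kernels as $n\to\infty$.

Their polynomial kernel is positive definite. For their product kernel, which accepts general base kernels, they prove positive definiteness only after adding $\beta_n$ times a separable kernel. With $p=2q$ factors, $\beta_n=n^p$ suffices. Their experiments use $\beta_n\le1$, and they leave a tighter bound as an open problem.

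We show that the order $n^p$ cannot be improved. This raises three further questions: whether a correction of another form can be smaller, whether other frequencies do better, and whether a small error helps. We address them through the *repair cost*, the least size of a positive definite kernel whose addition restores positive definiteness. Table 1 summarizes the answers.

**Table 1.** Least size of a correction. The base kernels are defined in Example 1.

| Correction | Base kernels | Least size |
|---|---|---|
| Multiple of the separable kernel, $n\ge2$ | Either Gaussian family | Between $n^p/(25p^2)$ and $n^p$ |
| Arbitrary, $n\to\infty$ | Common Gaussian | $p^pe^{O(p)}$ |
| Arbitrary, $n\to\infty$ | Channelwise Gaussian | $\sim \mathrm{const}\cdot(4/\pi^2)^{p+1}(p+1)!$ |
| Arbitrary, along any convergent frequency sets | Channelwise Gaussian | At least $\frac2e\,p!/\pi^p-\frac12$ |
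| Arbitrary, fixed error $0<\varepsilon\le1/10$, $n\ge2$ | Worst normalized ones | $\exp(p^{1/2+o(1)})$ |

Our contributions are the following.

- We give an exact formula for the repair cost with Gaussian base kernels, and use it to settle the order of $\beta_n$ in $n$ (Proposition 3 and Theorem 4).
- We prove that this cost grows factorially with the degree. In the channelwise case, no convergent choice of frequencies avoids this growth (Theorems 6–8).
- We determine the logarithm of the worst-case approximate cost up to logarithmic factors (Theorem 9).

Section 2 fixes notation and reviews earlier work. Sections 3 and 4 treat exact and approximate repair. Section 5 draws consequences for kernel design, and Section 6 discusses what remains open. Proofs are in Appendix A.

## 2 Preliminaries

Integrals over $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ use the Haar probability measure. The letters $c,C$ denote positive absolute constants, and $W_\pm=\max(\pm W,0)$.

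### 2.1 Spectral truncation kernels

Inputs are continuous maps $x:\mathbb T^m\to V$, where $V\subseteq\mathbb C^d$. Kernels take values in $C(\mathbb T^m)$, with the supremum norm. Such a kernel $k$ is positive definite exactly when the scalar kernel $k(\cdot,\cdot)(z)$ is positive definite for every $z$.

Let $\kappa_1,\dots,\kappa_p$ be continuous positive definite kernels on $V$. We always assume that these *base kernels* are normalized, meaning $\kappa_j(u,u)\le1$.

**Example 1.** Fix $\gamma>0$. We use three families.

1. *Common Gaussian:* $V=\mathbb R^d$ and $\kappa_j(u,v)=e^{-\gamma|u-v|^2}$ for all $j$.
2. *Channelwise Gaussian:* $V=\mathbb R^p$ and $\kappa_j(u,v)=e^{-\gamma(u_j-v_j)^2}$.
3. *Channelwise linear:* $V=\{u\in\mathbb C^p:\max_j|u_j|\le1\}$ and $\kappa_j(u,v)=\overline{u_j}v_j$.

Let $\Lambda\subset\mathbb Z^m$ be finite and nonempty. Put $e_a(t)=e^{ia\cdot t}$ and $D=\sum_{a\in\Lambda}e_a$. Let $P$ be the orthogonal projection onto $\operatorname{Span}\{e_a:a\in\Lambda\}$, and let $R(g)$ be the compression of multiplication by $g$ to this space. Set $u_z=|\Lambda|^{-1/2}D(\cdot-z)$ and $S(A)(z)=\langle u_z,Au_z\rangle$. The product kernel is

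$$k_\Lambda^p(x,y)=S\big(R(g_1)\cdots R(g_p)\big),\qquad g_j(t)=\kappa_j(x(t),y(t)).$$

All factors are contractions, so $\|k^p_\Lambda(x,y)\|\le1$. For an interval of $n$ integers we write $k_n^p$. When $p=2q$, this is the kernel $k_n^{\mathrm{prod},q}$ of Hashimoto et al. (2026), with complex conjugation absorbed into the first $q$ base kernels.

For a continuous weight $W$ on $(\mathbb T^m)^p$, define

$$k_W(x,y)(z)=\int W(t_1-z,\dots,t_p-z)\prod_{j=1}^pg_j(t_j)\,dt .$$

Since $P$ is convolution with $D$, the kernel $k_\Lambda^p$ has the weight

$$F_\Lambda^p(t)=\frac1{|\Lambda|}\prod_{j=0}^pD(t_j-t_{j+1}),\qquad t_0=t_{p+1}=0. \tag{1}$$

As $D*D=D$, integrating out any variable gives $F_\Lambda^{p-1}$. Moreover,

$$\int F_\Lambda^p=1,\qquad \|F_\Lambda^p\|_1=|\Lambda|^{-1}\,|D|^{*(p+1)}(0). \tag{2}$$

For an interval, the phases in (1) cancel. With real representatives $t_j$,

$$F_n^p(t)=n^p\prod_{j=0}^p\sigma_n(t_j-t_{j+1}),\qquad \sigma_n(t)=\frac{\sin(nt/2)}{n\sin(t/2)}. \tag{3}$$

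In particular, the separable kernel $k_1^p$ has weight $1$.

### 2.2 Repair cost

**Definition 2.** For $\varepsilon\ge0$, let $\rho_\varepsilon(k)$ be the infimum of $\sup_x\|h(x,x)\|$ over all pairs of positive definite kernels $h,h'$ with

$$\sup_{x,y}\|k(x,y)+h(x,y)-h'(x,y)\|\le\varepsilon .$$

We put $\inf\emptyset=\infty$ and $\rho=\rho_0$.

No structure is imposed on $h$. Thus $\rho(k)$ is also the least size of the negative part in any decomposition $k=h'-h$, as used for learning in Kreĭn spaces (Ong et al., 2004).

### 2.3 Existing results and methods

The weight $F_n^p$ is a polyhedral Fejér kernel (Brandolini and Travaglini, 1997). It is also the $(C,1)$ kernel of the lattice $A_p$, and the product formula (3) goes back to Li and Xu (2010). Xu (2026) shows that no Cesàro order makes these means nonnegative for $p\ge3$. He also uses Young's inequality to prove $\|F_n^p\|_1\le c_p$, with an unspecified constant. Our upper bound on this norm is his argument with the constant tracked. Our contributions on this norm are the asymptotics in $p$ and the lower bounds.

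Liu et al. (2021) decompose stationary indefinite kernels using the Jordan decomposition of a spectral measure. The upper bound in Proposition 3 is of the same kind. Here, however, $W$ is a weight on the function domain, so its negativity alone does not imply indefiniteness.

Section 4 uses three known ideas: the quantum Zeno effect (Misra and Sudarshan, 1977), the discrepancy bound for factorization norms (Linial and Shraibman, 2009), and the resolvent expansion of Eyre and Milton (1999). The square root there parallels the quadratic relation between bomb and quantum query complexity (Lin and Lin, 2016).

## 3 Exact Repair

In Sections 3–5, $p\ge2$ is even unless stated otherwise.

### 3.1 A formula for the cost

Let $\operatorname{Sym}W$ be the average of $W$ over all permutations of its $p$ arguments.

**Proposition 3.** *Let $W$ be real and continuous.*

1. *For all normalized base kernels, $k_{W_+}$ and $k_{W_-}$ are positive definite, and $\rho(k_W)\le\|W_-\|_1$.*
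2. *For channelwise Gaussians, $\rho(k_W)=\|W_-\|_1$.*
3. *For the common Gaussian, $\rho(k_W)=\|(\operatorname{Sym}W)_-\|_1$.*

*If $W$ is continuous but not real, then $\rho(k_W)=\infty$ for channelwise Gaussians.*

By (2), it follows that

$$1+2\rho(k_n^p)=\begin{cases}\|F_n^p\|_1&\text{(channelwise Gaussian)},\\ \|\operatorname{Sym}F_n^p\|_1&\text{(common Gaussian)}.\end{cases} \tag{4}$$

### 3.2 The parameter $\beta_n$

**Theorem 4.** *Let $n\ge2$. For either Gaussian family, $k_n^p+\beta k_1^p$ is positive definite if and only if $\beta\ge\beta_n^*$. Here $\beta_n^*=-\min F_n^p$ in the channelwise case and $\beta_n^*=-\min\operatorname{Sym}F_n^p$ in the common case. We have*

$$\frac{n^p}{25p^2}\le\beta_n^*\le n^p .$$

*In the channelwise case, and in the common case with $p=2$, we have $\beta_n^*\ge n^p/30$.*

For example, the MNIST experiment of Hashimoto et al. (2026) has $p=2$, $n\ge30$ and $\beta_n=0.01$, whereas $\beta_n^*\ge30$. The positive eigenvalues reported there belong to the particular Gram matrices that were computed.

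**Remark 5.** Restricting the amplitude of the inputs does not lower the threshold for the common Gaussian. Suppose that $\operatorname{Sym}W<0$ on a product $I_1\times\dots\times I_p$ of disjoint arcs, and let $A\in\mathbb R^d$ be any nonzero vector. Give the inputs $A\sum_jb_j1_{I_j}$, $b\in\{0,1\}^p$, the coefficients $(-1)^{\sum b_j}$. In the resulting quadratic form at $z=0$, every tuple $t$ that misses an arc cancels. What remains is

$$(2-2e^{-\gamma|A|^2})^p\,p!\int_{I_1\times\dots\times I_p}\operatorname{Sym}W<0 .$$

The sign persists for continuous approximations of these inputs.

### 3.3 Growth with the degree

An arbitrary correction can remain bounded as $n\to\infty$, but its size is factorial in $p$.

**Theorem 6.** *For all integers $n,p\ge1$ and all normalized base kernels,*

$$1+2\rho(k_n^p)\le\|F_n^p\|_1\le\min(p+1,\,1+\log n)^p .$$

*For channelwise Gaussians, $\lim_n\rho(k_n^p)$ exists, and as $p\to\infty$,*

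$$\lim_{n\to\infty}\rho(k_n^p)\sim e^{\gamma_0}\Big(\frac4{\pi^2}\Big)^{p+1}(p+1)!,\qquad \gamma_0=2\sum_{j\ge1}\frac{\log j}{4j^2-1}.$$

When all base kernels coincide, the weight is averaged over $p!$ orderings with varying signs. One might hope that this cancels the factorial growth, but it saves at most an exponential factor.

**Theorem 7.** *For the common Gaussian,*

$$\liminf_{n\to\infty}\big(1+2\rho(k_n^p)\big)\ge(cp)^p .$$

The proof builds point configurations with a ternary hierarchy of scales. A residue computation controls the cancellation each time two points are inserted.

### 3.4 Other frequency sets

Hashimoto et al. (2026) also suggest truncating to boxes and balls in $\mathbb Z^m$. We consider all frequency sets at once. For $v\in\mathbb Z^m\setminus\{0\}$, direct calculation gives

$$S(R(e_v))=(1-\delta_v(\Lambda))e_v,\qquad \delta_v(\Lambda)=\frac{|\Lambda\setminus(\Lambda+v)|}{|\Lambda|}.$$

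Call a sequence $(\Lambda_i)$ *convergent* if $S(R(g))\to g$ pointwise for every continuous $g$. This forces $\delta_v(\Lambda_i)\to0$ for every $v$.

**Theorem 8.** *Let $\Lambda\subset\mathbb Z^m$ be finite and nonempty, and suppose that $\delta=\delta_v(\Lambda)\le e^{-2}$ for some $v\ne0$. For channelwise Gaussians,*

$$1+2\rho(k_\Lambda^p)\ge\|F_\Lambda^p\|_1\ge\frac4{e\pi^p}\int_0^{\log(1/\delta)-1}y^pe^{-y}\,dy\ge\big(c\min(p,\log(1/\delta))\big)^p .$$

*In particular, every convergent sequence satisfies*

$$\liminf_i\big(1+2\rho(k_{\Lambda_i}^p)\big)\ge\frac4e\,\frac{p!}{\pi^p}.$$

An interval has $\delta_1=1/n$. By Theorem 6, it therefore attains this tradeoff between accuracy and cost up to a factor $C^p$. As $p\to\infty$, no convergent sequence can improve the $p$th root of the interval's limiting cost by more than a factor $4/\pi$.

## 4 Approximate Repair

Allowing an error reduces the worst-case cost considerably, but it remains superpolynomial in $p$.

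**Theorem 9.** *Let $n\ge2$ and $e^{-p}\le\varepsilon\le1/10$. For channelwise linear base kernels,*

$$1+\rho_\varepsilon(k_n^p)\ge\frac\varepsilon3\exp\Big(\frac1{60}\sqrt{p\log(1/\varepsilon)}\Big).$$

*For all normalized base kernels,*

$$\rho_\varepsilon(k_n^p)\le\exp\Big(C\sqrt{p\log(p/\varepsilon)}\;\log\big(2+\min(p,\log n)\big)\Big).$$

The lower bound comes directly from noncommutativity. Two anticommuting Toeplitz matrices produce the sign pattern of a Hadamard matrix of order $2^{c\sqrt p}$ inside a Gram matrix. The commutative limit of the same kernel, $\prod_j\overline{x_j(z)}y_j(z)$, has rank one at each $z$. For the upper bound, we approximate a product with $p$ truncations by a combination of products with only $O(\sqrt{p\log(p/\varepsilon)})$ truncations.

## 5 Consequences for Kernel Design

The truncation parameter is meant to move the kernel from separable to commutative. For Gaussian base kernels, any valid choice of $\beta_n$ prevents this.

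**Corollary 10.** *For either Gaussian family and $n\ge2$, suppose that $\hat k=k_n^p+\beta_nk_1^p$ is positive definite. Then its normalization to unit diagonal satisfies*

$$\sup_{x,y}\Big\|\frac{\hat k(x,y)}{1+\beta_n}-k_1^p(x,y)\Big\|\le\frac{50p^2}{n^p}.$$

Thus the normalized kernel converges to the *separable* kernel as $n\to\infty$.

Our lower bounds concern sharp cutoffs. Hashimoto et al. (2026) observe that one may use a nonnegative weight instead. Fejér's classical taper gives such a weight while keeping the matrix product structure.

**Proposition 11.** *Let $\Lambda=\{j\in\mathbb Z:|j|<\ell\}$ and $\Omega=\operatorname{diag}(1-|j|/\ell)$. Then*

$$k^\circ(x,y)=\frac{|\Lambda|}{\operatorname{tr}\Omega^{p+1}}\,S\big(\Omega R(g_1)\Omega\cdots\Omega R(g_p)\Omega\big)$$

*is positive definite and bounded by $1$. It equals $k_1^p$ for $\ell=1$. For fixed $x,y$, it converges uniformly to $g_1\cdots g_p$ as $\ell\to\infty$.*

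## 6 Conclusion and Discussion

For Gaussian base kernels, the known sufficient value of $\beta_n$ has the correct order in $n$. General corrections replace this growth by factorial growth in the degree. Tapering the cutoff removes the need for a correction.

Several gaps remain. For the common Gaussian, Theorem 4 leaves a factor of order $p^2$, and Theorem 7 covers only intervals. The lower bound in Theorem 9 uses complex base kernels, and we have not proved it for Gaussians. Finally, we do not know whether $\|F_\Lambda^p\|_1\ge(c\min(p,\log|\Lambda|))^p$ for all $\Lambda$. Since $\|F_\Lambda^p\|_1\le\|D\|_1^{p-1}$, this would imply the theorem of Konyagin (1981) and McGehee et al. (1981) that $\|D\|_1\ge c\log|\Lambda|$.

## Appendix A. Proofs

### A.1 Proof of Proposition 3

For fixed $t$, the kernel $\prod_j\kappa_j(x(t_j),y(t_j))$ is positive definite by the Schur product theorem, and its diagonal is at most $1$. Integrating against $W_\pm$ proves part 1. For the common Gaussian, $k_W=k_{\operatorname{Sym}W}$, which gives the upper bound in part 3.

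For the lower bounds, fix $z=0$. Suppose that $h$ and $k_W+h$ are positive definite. Let $G,H$ be the Gram matrices of $k_W,h$ on $L$ inputs, and let $\Pi$ project onto the negative eigenspaces of $G$. Then

$$\operatorname{tr}G_-=-\operatorname{tr}\Pi G\le\operatorname{tr}\Pi H\le\operatorname{tr}H .$$

Hence

$$\rho(k_W)\ge L^{-1}\operatorname{tr}G_- . \tag{5}$$

By continuity, (5) also holds for limits of Gram matrices. By dominated convergence, we may therefore use step functions as inputs.

Partition $\mathbb T^m$ into $N$ equal cubes $I_1,\dots,I_N$. For $\mathbf i\in\{1,\dots,N\}^p$, let $w_{\mathbf i}$ be the integral of $W$ over $I_{i_1}\times\dots\times I_{i_p}$.

*Common Gaussian.* Identify $\mathbb Z_M$ with $\{0,\dots,M-1\}$. For $a\in\mathbb Z_M^N$, take the input whose first coordinate is $Aa_i$ on $I_i$ and whose other coordinates vanish. As $A\to\infty$, the Gram matrix tends to

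$$G(a,b)=\sum_{\mathbf i}w_{\mathbf i}\prod_{j=1}^p1[a_{i_j}=b_{i_j}].$$

This is a convolution matrix on $\mathbb Z_M^N$. Its eigenvalues divided by $M^N$ are the coefficients of its expansion in characters.

Expand each indicator as $1[\alpha=\alpha']=M^{-1}\sum_{\nu\in\mathbb Z_M}e^{2\pi i\nu(\alpha-\alpha')/M}$. For a set $J$ of $p$ coordinates, there are $(M-1)^p$ characters that are nontrivial exactly on $J$. Each has coefficient $M^{-p}\sum w_{\mathbf i}$, summed over the orderings $\mathbf i$ of $J$. Thus (5) gives

$$\rho(k_W)\ge(1-1/M)^p\sum_{\mathbf i\text{ with distinct entries}}\Big(\int_{I_{i_1}\times\dots\times I_{i_p}}\operatorname{Sym}W\Big)_- .$$

Let $M\to\infty$ and then $N\to\infty$. The omitted boxes have total measure at most $p^2/N$, so part 3 follows from uniform continuity.

*Channelwise Gaussian.* Choose the values separately in each channel, so that the group is $\mathbb Z_M^{p\times N}$. A character that is nontrivial exactly on $\{(j,i_j):1\le j\le p\}$ now has coefficient $M^{-p}w_{\mathbf i}$. The same limits prove part 2.

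If $W$ is not real, some $w_{\mathbf i}$ is not real for a fine enough partition. Then $G$ has a nonreal eigenvalue. So $k_W$ is not Hermitian and admits no repair. ∎

### A.2 Proofs of Theorem 4 and Corollary 10

The kernel $k_n^p+\beta k_1^p$ has weight $F_n^p+\beta$. Proposition 3 gives the formulas for $\beta_n^*$, and (3) gives $\beta_n^*\le n^p$.

Put $\theta=4\pi/(3n)\le2\pi/3$. Since $0<\sin t\le t$ on $(0,\theta]$,

$$\sigma_n(2\theta)\le-\frac{3\sqrt3}{8\pi}<-\frac15,\qquad \sigma_n(\theta)^2\ge\frac{27}{16\pi^2}>\frac16 .$$

Consider $t=(s,s-2\theta,0,\dots,0)$, and let $w(s)=\sigma_n(s)\sigma_n(s-2\theta)$. Then $F_n^p(t)=n^pw(s)\sigma_n(2\theta)$, which is below $-n^p/30$ at $s=\theta$. This settles the channelwise case. It also settles $p=2$, because $F_n^2$ is symmetric.

In general, $\operatorname{Sym}F_n^p$ averages (3) over the cyclic orders of $t_0,\dots,t_p$. The points $t_1,t_2$ are adjacent in a fraction $2/p$ of these orders. Therefore

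$$n^{-p}\operatorname{Sym}F_n^p(t)=\frac2p\,w(s)\sigma_n(2\theta)+\Big(1-\frac2p\Big)w(s)^2 .$$

Since $w(0)<0$ and $w(\theta)>1/6$, some $s$ has $w(s)=1/(5p)$. At this $s$, the right-hand side is at most $-1/(25p^2)$. This proves Theorem 4.

The difference in Corollary 10 equals $(k_n^p-k_1^p)/(1+\beta_n)$. Its norm is at most $2/\beta_n^*\le50p^2/n^p$. ∎

### A.3 Proof of Theorem 6

*Upper bounds.* The first inequality follows from Proposition 3 and (2). On $[-\pi,\pi]$ we have $|D(t)|\le\min(n,\pi/|t|)$. With $r=1+1/p$, integration gives

$$\|D\|_r^r\le(p+1)n^{1/p},\qquad\|D\|_1\le1+\log n .$$

Young's inequality bounds $|D|^{*(p+1)}(0)$ by $\|D\|_r^{p+1}\le n(p+1)^p$. It also bounds it by $\|D\|_2^2\|D\|_1^{p-1}\le n(1+\log n)^{p-1}$. Now apply (2).

*The limit in $n$.* Put $\nu=p+1$ and

$$f_n(x)=|\sigma_n(2\pi x/n)|\,1_{|x|\le n/2},\qquad f(x)=\Big|\frac{\sin\pi x}{\pi x}\Big| .$$

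Rescaling (2) gives $\|F_n^p\|_1=\sum_{|l|\le p}f_n^{*\nu}(ln)$, with convolution on $\mathbb R$. Since $f_n\le\min(1,1/(2|x|))$, we have $f_n\to f$ in $L^r$. By Young's inequality, $f_n^{*\nu}\to f^{*\nu}$ uniformly, and the limit vanishes at infinity. Hence

$$\lim_n\|F_n^p\|_1=f^{*\nu}(0)=\int_{\mathbb R}\hat f(\xi)^\nu\,d\xi ,$$

where the Fourier transform uses $e^{-2\pi ix\xi}$.

*Asymptotics in $p$.* We use the expansion

$$|\sin\pi x|=\frac4\pi\sum_{j\ge1}\frac{1-\cos2\pi jx}{4j^2-1}$$

and Frullani's integral $\int_0^\infty(\cos ax-\cos bx)\,dx/x=\log|b/a|$. The resulting series for $f$ has nonnegative terms and converges in $L^2$. Thus $\hat f=(4/\pi^2)b$ almost everywhere, where

$$b(\xi)=\sum_{j\ge1}\frac{\log|1-j^2/\xi^2|}{4j^2-1}.$$

Since $\sum_j(4j^2-1)^{-1}=1/2$, we have $b(\xi)=\log(1/|\xi|)+\gamma_0+O(\xi^2)$ for $|\xi|\le1/2$. Substituting $y=\log(1/|\xi|)+\gamma_0$ gives

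$$\int_{|\xi|\le1/2}b^\nu=2e^{\gamma_0}\int_{\gamma_0+\log2}^\infty\big(y+O(e^{-2y})\big)^\nu e^{-y}\,dy\sim2e^{\gamma_0}\nu! .$$

Here the range $y\le\sqrt\nu$ contributes $o(\nu!)$, and the relative error tends to zero uniformly on the remaining range.

For $|\xi|>1/2$, we have $\min(1,||\xi|-j|)/(j+1)\le|1-j^2/\xi^2|\le4j^2$. Therefore

$$|b(\xi)|\le\min(|b(\xi)|,C)+\sum_{j\ge1}\frac{\log^+(1/||\xi|-j|)}{4j^2-1}.$$

The first term has bounded $L^\nu$ norm, because $b\in L^2$. By Minkowski's inequality, the second has norm at most $\frac12(4\nu!)^{1/\nu}$. This region therefore contributes $o(\nu!)$, and (4) completes the proof. ∎

### A.4 Proof of Theorem 7

Since $1+2\rho\ge1$, we may assume that $p$ is large.

*Reduction to a sum over integer sets.* Let $K(s)=\sin(\pi s/2)/(\pi s)$ and

$$T(s_1,\dots,s_p)=\sum_\tau\prod_{j=1}^pK(s_j-s_{\tau(j)}),$$

where $\tau$ ranges over the permutations consisting of one $p$-cycle. Integrating one variable out of $\operatorname{Sym}F_n^p$ gives $\operatorname{Sym}F_n^{p-1}$. The substitution $t=\pi s/n$ and Fatou's lemma then give

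$$\liminf_n\|\operatorname{Sym}F_n^p\|_1\ge\frac2{(p-1)!}\int_{\mathbb R^{p-1}}|T(0,s)|\,ds .$$

In each variable, $T$ is entire of exponential type at most $\pi$. For an integrable function $f$ of this type, Bernstein's inequality states that $\|f'\|_1\le\pi\|f\|_1$. Hence

$$\sum_{j\in\mathbb Z}|f(j)|\le\|f\|_1+\|f'\|_1\le(1+\pi)\|f\|_1 .$$

We apply this in each variable and keep only tuples of distinct integers.

For distinct integers of equal parity, $K(a-b)=0$. For even $a$ and odd $b$,

$$K(a-b)=-\frac{\cos(\pi a/2)\sin(\pi b/2)}{\pi(a-b)},$$

and the signs in the numerators cancel around a cycle. Call a finite set $Z\subset\mathbb Z$ *balanced* if it has equally many even and odd elements. For such a set, define

$$\Phi(Z)=\sum_{\text{cycles}}\ \prod_{\text{edges}}\frac1{a-b}.$$

The sum is over oriented cycles through all of $Z$ with alternating parity, and $a,b$ are the even and odd ends of an edge. In particular, $\Phi(\{a,b\})=(a-b)^{-2}$. We obtain

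$$\liminf_n\|\operatorname{Sym}F_n^p\|_1\ge(\pi+\pi^2)^{-p}\sum_{\substack{Z\ni0\text{ balanced}\\|Z|=p}}|\Phi(Z)| . \tag{6}$$

**Lemma 12.** *Let $Z$ be balanced with $2\le|Z|\le p$, and let $u,\lambda\ge\log(100p)$. Suppose that $s\in Z$ is at distance at least $\frac12e^{u+4\lambda}$ from the rest of $Z$. Then*

$$\sum_{a,b}|\Phi(Z\cup\{a,b\})|\ge\frac{\lambda^2}{18}e^{-20p/\lambda}|\Phi(Z)|,$$

*where $b$ ranges over odd integers with $b-s\in[e^{u+2\lambda},e^{u+3\lambda}]$, and $a$ over even integers with $a-b\in[e^u,e^{u+\lambda}]$.*

*Proof.* Assume $\Phi(Z)\ne0$ and fix $b$. Regard $\Phi(Z\cup\{a,b\})$ as a rational function of $a$. It vanishes at infinity and has at most simple poles, located at $b$ and at the odd points of $Z$.

Only cycles containing the edge $ab$ contribute to the residue $r$ at $a=b$. Each arises uniquely from a cycle on $Z$ by replacing an edge $a'b'$ with the path $a',b,a,b'$. In the residue, this multiplies the weight of the cycle by

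$$\frac{a'-b'}{(a'-b)(b-b')}=\frac1{a'-b}-\frac1{b'-b}.$$

Every vertex lies on two edges. Summing over the edges gives a form of the Ward identity for free fermions:

$$r=2\Phi(Z)\sum_{s'\in Z}\frac{(-1)^{s'}}{s'-b}.$$

For $s'\ne s$, we have $|s'-b|\ge\frac14e^{u+4\lambda}\ge25p(b-s)$. Hence $|r|\ge|\Phi(Z)|/(b-s)$.

With $x=a-b$, we can write

$$\Phi(Z\cup\{a,b\})=\frac rx\cdot\frac{N(x)}{\prod_{b'\in Z\text{ odd}}\big(1+x/(b-b')\big)},$$

where $N$ is a real polynomial of degree at most $p$ with $N(0)=1$. On $I=[e^u,e^{u+\lambda}]$, the product in the denominator has modulus at most $(1+e^{-\lambda})^p\le2$.

For $x>0$ and each root $\zeta$ of $N$, we have $|1-x/\zeta|\ge|1-x/|\zeta||$. Therefore

$$\int_0^\infty\log^+\frac1{|N(x)|}\,\frac{dx}x\le p\int_0^2\log\frac1{|1-x|}\,\frac{dx}x=\frac{\pi^2p}4 .$$

By Markov's inequality, $I'=\{x\in I:|N(x)|\ge e^{-20p/\lambda}\}$ has $dx/x$ measure at least $7\lambda/8$. It is a union of at most $2p+1$ intervals.

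On an interval $[\alpha,\alpha']\subset(0,\infty)$, the sum of $1/x$ over the integers of one parity is at least $\frac12\log(\alpha'/\alpha)-1/\alpha$. Thus

$$\sum_{x\in I'\text{ odd}}\frac1x\ge\frac{7\lambda}{16}-(2p+1)e^{-u}\ge\frac\lambda3 .$$

Likewise, $\sum_b1/(b-s)\ge\lambda/3$. Combining these estimates proves the lemma. ∎

*Iteration.* Let $J$ be the least integer with $2\cdot3^J\ge p$. For $1\le i\le J$, put

$$\lambda_i=p2^{-i},\qquad u_1=p,\qquad u_{i+1}=u_i+4\lambda_i\le5p .$$

Since $\lambda_J\ge\frac23(3/2)^J$, all these numbers exceed $\log(100p)$ for large $p$.

Start from $\{0,b_0\}$, where $b_0$ is the least odd integer above $e^{5p}$. Perform rounds $i=J,J-1,\dots,1$. In round $i$, visit from left to right the points present at the start of the round. Next to each, insert a pair as in Lemma 12, with parameters $u_i,\lambda_i$. Stop during the last round once there are $p$ points.

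Inductively, the points are $e^{u_{i+1}}$-separated before round $i$. Each new point lies within $2e^{u_i+3\lambda_i}\le\frac12e^{u_{i+1}}$ of its parent. So the lemma applies throughout the round, and the points are $e^{u_i}$-separated afterwards.

Each insertion has $s<b<a$, with no existing point in between. The position of every point in the final increasing order is therefore fixed in advance. Consequently, different choices give different sets.

There are $(p-2)/2$ insertions, of which at most $3p\,3^{-i}$ occur in round $i$. Each insertion in that round multiplies the total of $|\Phi|$ by at least $p^2\exp(-C2^i)$. The sum in (6) is thus at least

$$b_0^{-2}\,p^{p-2}\exp\Big(-3Cp\sum_{i\ge1}(2/3)^i\Big)\ge(cp)^p .$$

Equations (4) and (6) finish the proof. ∎

### A.5 Proof of Theorem 8

The first inequality follows from Proposition 3 and (2).

Let $\mathcal Hf(x)=\pi^{-1}\,\mathrm{p.v.}\!\int f(y)(x-y)^{-1}dy$ be the Hilbert transform. We use the theorem of Stein and Weiss (1959): for every $E\subset\mathbb R$ of finite measure and every $t>0$,

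$$|\{x:|\mathcal H1_E(x)|>t\}|=\frac{2|E|}{\sinh\pi t}\ge4|E|e^{-\pi t}. \tag{7}$$

Identify $\ell^2(\mathbb Z)$ with the functions in $L^2(\mathbb R)$ that are constant on each cell $[j,j+1)$. Applying $\mathcal H$ and then averaging over cells defines a real, translation-invariant contraction of $\ell^2(\mathbb Z)$. It is therefore convolution with the Fourier coefficients of a function $\psi$ on $\mathbb T$ with $|\psi|\le1$.

Put $G(t)=\psi(v\cdot t)D(t)$. Its Fourier coefficients are real, and $|G|\le|D|\le|D|*|D|$. Since $p$ is even, (2) gives

$$|\Lambda|\,\|F_\Lambda^p\|_1\ge|D|^{*p}(0)\ge|G^{*p}(0)|=\sum_{a\in\mathbb Z^m}|\hat G(a)|^p . \tag{8}$$

For each coset $a+\mathbb Zv$, let $E$ be the union of the cells $[j,j+1)$ with $a+jv\in\Lambda$. Then $\hat G(a+jv)$ is the mean of $\mathcal H1_E$ on $[j,j+1)$. Over all cosets, these sets have total measure $|\Lambda|$ and consist of $\delta|\Lambda|$ maximal intervals. Discard the cells that touch an endpoint of one of these intervals. There are at most $4\delta|\Lambda|$ such cells.

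On a remaining cell,

$$(\mathcal H1_E)'(x)=\frac1\pi\sum_b\frac{\pm1}{x-b},$$

where $b$ ranges over the endpoints of $E$. The signs alternate and $|x-b|\ge1$. The endpoints on each side of $x$ therefore contribute at most $1/\pi$ in modulus. Hence $\mathcal H1_E$ differs from its mean on that cell by at most $1/\pi$.

Applying (7) at level $t+1/\pi$ and summing over cosets gives

$$\#\{a:|\hat G(a)|>t\}\ge4|\Lambda|\,(e^{-\pi t-1}-\delta).$$

Let $t_*=(\log(1/\delta)-1)/\pi$. By (8) and integration by parts,

$$\|F_\Lambda^p\|_1\ge4\int_0^{t_*}pt^{p-1}(e^{-\pi t-1}-\delta)\,dt=\frac4{e\pi^p}\int_0^{\pi t_*}y^pe^{-y}\,dy .$$

Finally, put $Y=\min(p,\pi t_*)$. Then $Y\ge1$ and $Y\ge\frac12\min(p,\log(1/\delta))$. The last integral is at least $e^{-p}Y^{p+1}/(p+1)$, and it tends to $p!$ as $\delta\to0$. ∎

### A.6 Proof of Theorem 9

*Lower bound.* Let $\xi=\lceil n/2\rceil$. The matrix $E=R(e_\xi)$ is a partial isometry with $E^2=0$. Put

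$$X=R(2\cos\xi t),\qquad Y=R(2\sin\xi t),\qquad\Pi=EE^*+E^*E .$$

Then $X^2=Y^2=\Pi$ and $XY=-YX$. The matrix $\Pi$ is a diagonal projection of rank $2\lfloor n/2\rfloor$, so $S(\Pi)\ge2/3$.

Let $r\ge0$ and $M\ge2$ be integers with $4rM\le p$. Set

$$\tau=\tan\frac\pi{2M},\qquad\eta^2=\frac{1+\tau^2}{1+4\tau^2},\qquad f_\pm=\frac{1\pm2i\tau\cos\xi t}{\sqrt{1+4\tau^2}},$$

and define $\tilde f_\pm$ in the same way with the sine. These functions have modulus at most $1$. On the range of $\Pi$,

$$R(f_\pm)^M=\pm i\eta^MX,\qquad R(\tilde f_\pm)^M=\pm i\eta^MY .$$

On the kernel of $\Pi$, each of $R(f_\pm)$ and $R(\tilde f_\pm)$ is a scalar in $(0,\eta]$.

For $a,b\in\{0,1\}^r$, define inputs $x_a,y_b$ as follows. To each $l\le r$, assign four consecutive blocks of $M$ channels.

- In the first and third blocks, $x_a$ equals $\overline{f_+}$ and $\overline{f_-}$ respectively if $a_l=1$. It equals $\eta$ in both if $a_l=0$.
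- In the second and fourth blocks, $y_b$ equals $\tilde f_+$ and $\tilde f_-$ respectively if $b_l=1$. It equals $\eta$ in both if $b_l=0$.
- All other entries equal $1$.

On the range of $\Pi$, we have $(iX)^{a_l}(iY)^{b_l}(-iX)^{a_l}(-iY)^{b_l}=(-1)^{a_lb_l}$. The full matrix product is thus

$$\eta^{4rM}\big((-1)^{a\cdot b}\Pi+\alpha_{a,b}(1-\Pi)\big),\qquad0<\alpha_{a,b}\le1 .$$

Also, $\eta^{-2}=1+3\sin^2(\pi/(2M))\le\exp(3\pi^2/(4M^2))$. It follows that

$$(-1)^{a\cdot b}\,k_n^p(x_a,y_b)(0)\ge\tfrac13\eta^{4rM}\ge\tfrac13e^{-15r/M}. \tag{9}$$

The matrix $((-1)^{a\cdot b})$ has operator norm $2^{r/2}$. Writing a scalar positive definite kernel $h$ as an inner product of features therefore gives

$$\Big|4^{-r}\sum_{a,b}(-1)^{a\cdot b}h(x_a,y_b)\Big|\le2^{-r/2}\sup_xh(x,x).$$

Apply this at $z=0$ to $h$ and $h'$ from Definition 2. The diagonal of $h'$ exceeds that of $h$ by at most $2$. With (9), we get

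$$\tfrac13e^{-15r/M}-\varepsilon\le2^{1-r/2}\big(1+\rho_\varepsilon(k_n^p)\big).$$

Put $\ell=\log(1/\varepsilon)\le p$, and choose $M=\lceil4\sqrt{p/\ell}\rceil$ and $r=\lfloor\sqrt{p\ell}/20\rfloor$. Then $4rM\le p$ and $15r/M\le\ell/5\le\ell-\log6$. The left-hand side is therefore at least $\varepsilon$. Hence

$$1+\rho_\varepsilon(k_n^p)\ge\frac\varepsilon2\,2^{r/2}\ge\frac\varepsilon3\,e^{\sqrt{p\ell}/60}.$$

*Upper bound.* Put $L=\log(p/\varepsilon)$, so that $\log20\le L\le2p$. Let $s=\sqrt{L/(4p)}$ and $\theta=\sqrt{1-s^2}$. Since $s^2\le1/2$, we have $\theta^{-p}\le e^{L/4}$.

Let $\mathbf b_0,\dots,\mathbf b_p$ be the standard basis of $\mathbb C^{p+1}$. Define a contraction $U$ on $\mathbb C^{p+1}\otimes L^2(\mathbb T)$ by

$$U(\mathbf b_j\otimes f)=\mathbf b_{j-1}\otimes g_jf\quad(j\ge1),\qquad U(\mathbf b_0\otimes f)=0 .$$

Let $P$ act on the second factor, and write $[A]=\langle\mathbf b_0\otimes u_z,A(\mathbf b_p\otimes u_z)\rangle$. Since $Pu_z=u_z$,

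$$k_n^p(x,y)(z)=\theta^{-p}\big[(1-\theta UP)^{-1}\big].$$

Set $Q=1-P$, $J=2P-1$, $B=1-\theta U$ and $\Gamma=(B-s)(B+s)^{-1}$. Direct multiplication gives

$$(1-\theta UP)(P+sQ)=BP+sQ=\tfrac12(B+s)(1+\Gamma J). \tag{10}$$

For every vector $w$,

$$2\operatorname{Re}\langle w,Bw\rangle=\|w\|^2+\|Bw\|^2-\theta^2\|Uw\|^2\ge\|Bw\|^2+s^2\|w\|^2 .$$

Expanding $\|(B\mp s)w\|^2$ now shows that $\|\Gamma\|^2\le(1-s)/(1+s)\le e^{-2s}$. Since $J$ is unitary and $Qu_z=0$, (10) yields

$$k_n^p(x,y)(z)=2\theta^{-p}\sum_{j\ge0}\big[(-\Gamma J)^j(B+s)^{-1}\big]. \tag{11}$$

The expansion $(B+s)^{-1}=\sum_{l\ge0}\theta^l(1+s)^{-l-1}U^l$ has positive coefficients with sum at most $1/s$. Let $N=\lceil2L/s\rceil=\lceil4\sqrt{pL}\rceil$. Uniformly in $x,y,z$, the terms with $j\ge N$ in (11) contribute at most

$$4s^{-2}e^{L/4-sN}\le8pe^{-7L/4}=8\varepsilon e^{-3L/4}\le\varepsilon .$$

Expand the terms with $j<N$ into words in $U$ and $P$. Both $\Gamma=1-2s(B+s)^{-1}$ and $J$ have coefficients of absolute sum at most $3$. The resulting coefficients are thus real, independent of $x,y,z$, and of absolute sum at most $e^{L/4}9^N/s$.

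A word contributes only if it has exactly $p$ letters $U$. It has at most $N-1$ letters $P$. Its value is then a kernel $k_n^{p'}$ with $p'\le\min(N,p)$, whose base kernels are products of consecutive $\kappa_j$. By Proposition 3 and Theorem 6, this is a difference of two positive definite kernels, each with diagonal at most $\min(p+1,1+\log n)^N$. Collecting the negative parts gives

$$\rho_\varepsilon(k_n^p)\le s^{-1}e^{L/4}\big(9\min(p+1,1+\log n)\big)^N .$$

Since $\log(1/s)\le L\le\sqrt{2pL}$, the claim follows. ∎

### A.7 Proof of Proposition 11

Put $\omega_j=(1-|j|/\ell)_+$. The matrix $\Omega$ acts by convolution with the Fejér kernel $\varphi=\sum_j\omega_je_j\ge0$. Hence $k^\circ=k_W$ with

$$W(t)=\frac{\prod_{j=0}^p\varphi(t_j-t_{j+1})}{\sum_j\omega_j^{p+1}},\qquad t_0=t_{p+1}=0 .$$

This is a probability density, and it equals $1$ for $\ell=1$. So $k^\circ$ is positive definite and bounded by $1$.

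Each Fourier coefficient of $W$ has the form $\sum_j\prod_{i=0}^p\omega_{j+s_i}\big/\sum_j\omega_j^{p+1}$, with integers $s_i$ independent of $\ell$. The sequence $\omega$ is $1/\ell$-Lipschitz and has $2\ell-1$ nonzero terms. The numerator therefore differs from the denominator by an amount bounded in $\ell$, while the denominator is at least $\ell/(p+2)$. Every coefficient thus tends to $1$, so $W\,dt$ converges weakly to the point mass at $0$. Uniform continuity of the $g_j$ completes the proof. ∎
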